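# Certifying Lossless First-Action Menus under Gaussian Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A first-action menu is lossless if it contains an optimal initial action for every linear reward. We ask how many calls to a scalar planner are needed to find a minimum lossless menu with certainty, when the features of the $m$ first actions carry independent Gaussian noise of standard deviation $\sigma$ and the rest of the model is arbitrary. Fix the number $d\ge2$ of objectives, let unperturbed feature totals have norm at most $R$, and put $\lambda=\sqrt{\log 2m}$ and $r=1+R/(\sigma\lambda)$. We give an algorithm whose expected number of calls is $O(\lambda\sqrt r)$ for $d=2$, $O(\lambda^2r\log 2r)$ for $d=3$, and $O(\lambda^{d-1}r^{(3d-5)/4})$ for $d\ge4$, however many vertices the feature polytope has. When $r$ exceeds a constant and $m\ge r^d$, all three bounds are optimal among algorithms that see the model only through planning calls and never return a lossy menu. The menu itself has expected size $O(\lambda^{d-1}r^{(d-1)/2})$. From four objectives on, certifying a menu can therefore cost polynomially more than listing it.

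## 1 Introduction

An operator who reserves a few initial actions before preferences are known needs an assurance that no discarded action will be missed. Consider a dispatch hub that closes some of its outbound corridors. It has a route planner that evaluates every corridor for any one weighting of time, fuel and handling. A single run can show that a corridor is worth keeping. Closing a corridor safely is a claim about all weightings at once, and finitely many runs must support it. The features of the corridors are also noisy, so exact ties are not expected, although near-ties occur. The question is how many runs the assurance costs.

Yang (2026) introduced lossless first-action menus and synthesized a minimum one by first recovering all $v$ vertices of the feature polytope through scalar planning. Convex coverage set methods (Roijers, Whiteson, and Oliehoek 2015) and polytope probing (Dobkin, Edelsbrunner, and Yap 1986) also pay for every vertex. But $v$ can be superpolynomial with two objectives (Carstensen 1983; Gajjar and Radhakrishnan 2019), and it can remain so after the first actions are perturbed. Smoothed analysis (Spielman and Teng 2004) has bounded the number of Pareto optima when whole objectives are perturbed (Röglin and Teng 2009). It has also bounded the number of extreme points of perturbed point sets (Damerow and Sohler 2004; Devillers et al. 2016; Huiberts, Lee, and Zhang 2023). The point-set case corresponds to actions with one outcome each, where $2d$ calls reveal the whole model. Oracle bounds for convex containment (Eisenbrand et al. 2026) allow a multiplicative gap. We know of no earlier bound on the expected cost of deciding exactly which perturbed actions can be discarded.

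In this paper we determine that cost in every fixed dimension, for small noise and sufficiently many actions (Table 1). The natural guess is the exponent $(d-1)/2$, which governs polytope approximation (Dudley 1974; Bronshteyn and Ivanov 1975) and bounds the size of the menu. The guess is right for two objectives, misses a logarithm for three, and fails for four or more, where the exponent is $(3d-5)/4$. The obstruction is a discarded action whose continuations run almost parallel to those of a retained action over a whole region of weights. Such pairs are rare, but expensive enough to dominate the expectation. The lower bound (Theorem 1) applies to verifying a given menu as well as to finding one.

The matching algorithm (Theorem 2) refines cells of weight space whose shapes adapt to the feature polytope, and it stops wherever all discarded actions trail by a safe amount. The cells are a dual form of Macbeath regions. Their use together with volume products comes from Arya, da Fonseca, and Mount (2012), and their organization into nets from Abdelkader and Mount (2018). We also use the random sampling method of Clarkson and Shor (1989). The central step applies one inequality for caps to two different bodies: the hull of an action's competitors, and the set of perturbations under which that action is nearly dispensable.

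## 2 Problem Formulation and the Geometry of Margins

### 2.1 Perturbed Planning Graphs and Planning Calls

We use the layered planning graphs of Yang (2026), with edge features in $\mathbb R^d$ and a set $A$ of $m\ge2$ first actions. Let $K_a$ be the convex hull of the feature totals of complete paths that start with $a$. Assume $K_a\subseteq RB$, where $B$ is the Euclidean unit ball.

We add $\sigma g_a$ to the feature of each first action $a$, where the $g_a$ are independent standard Gaussian vectors. Write $h_X$ for the support function of $X$, and set

$$P_a=K_a+\sigma g_a,\qquad P_M=\operatorname{conv}\bigcup_{a\in M}P_a,\qquad V_a=h_{P_a},\qquad V_M=h_{P_M}.$$

We abbreviate $P=P_A$ and $F=V_A$. The subscript $-a$ stands for $A\setminus\{a\}$. A menu $M\subseteq A$ is *exact*, or lossless, if $V_M=F$ on $W=[-1,1]^d$. Equivalently, $P_M=P$.

**Definition 1.** A *planning call* at $w\in\mathbb R^d$ returns $(V_a(w))_{a\in A}$, which is the result of one backward pass. An algorithm that accesses the graph only through such calls is *sound* if every menu it returns is exact, on every graph and for every outcome of its coins.

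Throughout, $d\ge2$ is fixed and $k=d-1$. The symbols $O,\Omega,\lesssim,\asymp$ hide constants that depend only on $d$. Arithmetic is exact. Put

$$\lambda=\sqrt{\log 2m},\qquad r=1+\frac{R}{\sigma\lambda},\qquad \Phi=\lambda^kr^{k/2},$$

and define $\Gamma_d(\lambda,r)$ by Table 1.

| Objectives | Planning calls $\Gamma_d(\lambda,r)$ | Ratio to the size bound $\Phi$ |
|---|---|---|
| $d=2$ | $\lambda\sqrt r$ | $1$ |
| $d=3$ | $\lambda^2r\log 2r$ | $\log 2r$ |
| $d\ge4$ | $\lambda^{d-1}r^{(3d-5)/4}$ | $r^{(d-3)/4}$ |

*Table 1: Expected cost of minimum exact synthesis. The upper bounds always hold. They are tight when $r$ exceeds a constant and $m\ge r^d$.*

In all proofs we rescale so that $\sigma=1$, and write $\rho=R/\sigma$. Then $P\subseteq GB$ for $G=\rho+\lambda+\max_a\|g_a\|$. Gaussian tail bounds give $\mathbb E\,G^p\lesssim(\lambda r)^p$ for $0<p\le d$.

Let $\mathbb S$ be the unit sphere. Let $\varphi$ and $\varphi_1$ be the standard Gaussian densities on $\mathbb R^d$ and $\mathbb R$, and let $T(x)=\int_x^\infty\varphi_1$.

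We use the following classical facts about convex bodies $D\subset\mathbb R^d$ (see Schneider 2014).

- If $D=-D$, then $\operatorname{vol}(D)\operatorname{vol}(D^\circ)\asymp1$.
- We have $\operatorname{vol}(D-D)\lesssim\operatorname{vol}(D)$, and $D$ contains a simplex of volume $\gtrsim\operatorname{vol}(D)$.
- For $0<\varepsilon\le1$, every nonempty compact convex subset of $B$ contains a polytope with $O(\varepsilon^{-k/2})$ vertices within Hausdorff distance $\varepsilon$ of it (Bronshteyn and Ivanov 1975).

### 2.2 Margins and the Minimum Menu

The *margin* of an action is

$$\mu_a=\max_{w\in\mathbb S}\bigl(V_a(w)-V_{-a}(w)\bigr).$$

Every exact menu contains $M^*=\{a:\mu_a>0\}$.

The next lemma is auxiliary. For planar point sets, its size bound is Theorem 4 of Huiberts, Lee, and Zhang (2023). Its proof uses a normal shift, as in Nazarov (2003), and a log-Lipschitz comparison, as in Dadush and Huiberts (2020).

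**Lemma 1 (Margins).** We have $\mathbb E|M^*|\lesssim\Phi$. With $\sigma=1$ and $0<t\le1/(3\lambda)$,

$$\sum_a\Pr(|\mu_a|\le t)\lesssim t\lambda\,(1+\mathbb E|M^*|).\tag{1}$$

Almost surely, every action that is optimal at some nonzero weight lies in $M^*$, and $M^*$ is the unique minimum exact menu.

*Proof.* Fix $a$ and condition on the other noise vectors. Put $\tau=V_{-a}-h_{K_a}$. Then $\mu_a=\mu(g_a)$, where

$$\mu(g)=\max_{w\in\mathbb S}\bigl(g^\top w-\tau(w)\bigr).\tag{2}$$

This function is convex and 1-Lipschitz. Almost everywhere, its gradient is the maximizing unit vector. For $\eta\ge0$, the map $g\mapsto g+\eta\nabla\mu(g)$ therefore raises $\mu$ by exactly $\eta$. The gradient is monotone, so this map does not decrease distances, and the preimage of a Borel set has no larger volume than the set.

Let $\psi(g)=\varphi(g)+m^{-1}e^{-\|g\|}$. We claim that $\varphi(g)\lesssim\psi(g+y)$ whenever $\|y\|\le1/\lambda$. If $\|g\|\le2\lambda$, then $\varphi(g)\le e^{5/2}\varphi(g+y)$. Otherwise $\varphi(g)\le e^{-\lambda^2}e^{-\|g\|^2/4}\lesssim m^{-1}e^{-\|g+y\|}$. Hence, for every interval $I$ and every $0\le\eta\le1/\lambda$,

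$$\Pr(\mu_a\in I)\lesssim\int_{\mu(g)\in I+\eta}\psi(g)\,dg.\tag{3}$$

Taking $I=(0,\infty)$ and $\eta=1/\lambda$ gives $\Pr(\mu_a>0)\lesssim\Pr(\mu_a>1/\lambda)+1/m$. By the Bronshteyn–Ivanov and Carathéodory theorems, some menu of $O((G\lambda)^{k/2})$ actions loses at most $1/\lambda$ on $\mathbb S$. That menu contains every action of margin above $1/\lambda$. Summing over $a$ and taking expectations yields $\mathbb E|M^*|\lesssim\Phi$.

Next take $I=[-t,t]$ and $\eta=3jt$ for $1\le j\le\lfloor1/(3t\lambda)\rfloor$. The shifted intervals are disjoint subsets of $(0,\infty)$. Summing (3) over $j$ gives $\Pr(|\mu_a|\le t)\lesssim t\lambda(\Pr(\mu_a>0)+1/m)$, which proves (1).

In particular, almost surely no margin is zero. An action that is optimal at a nonzero weight has $\mu_a\ge0$, and so lies in $M^*$. Thus $M^*$ is exact. $\square$

## 3 Complexity of Certification

### 3.1 Hidden Outcomes

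A sound algorithm must rule out every outcome of a discarded action that would make its answer wrong.

**Lemma 2 (Hidden outcomes).** Suppose a sound algorithm returns $M$ on a graph of horizon at least two. For every $a\notin M$ and $x\notin P_M$, it has called the planner at some $u\ne0$ with $u^\top x\ge V_a(u)$.

*Proof.* Suppose not. Give $a$ a private copy of its continuation graph, with one additional branch whose total is $x$. No answer changes, so the algorithm again returns $M$. This menu is now inexact. $\square$

**Example 1 (No noise).** Let $d=2$ and $\sigma=0$. Let $K_1$ be a regular $v$-gon inscribed in the unit circle, and let $K_2=(1-\varepsilon)K_1$. The minimum menu is $\{1\}$. Apply Lemma 2 to the edge midpoints of $K_1$, scaled by $1+\varepsilon$. For small $\varepsilon$, no direction rules out two of these points, so $v$ calls are needed. Without noise, the cost is therefore unbounded in terms of $d$, $m$ and $R$.

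### 3.2 A Lower Bound on Two-Step Graphs

We divide the sphere into zones of angular radius $\theta$. If two actions have the same continuation values on a zone, their difference there is a linear function that typically varies by $O(\theta)$. A narrow lead can thus persist across the zone, and Lemma 2 then forces calls throughout it.

**Theorem 1 (Cost of certification).** For each $d\ge2$ there is a constant $r_0$ with the following property. If $r\ge r_0$ and $m\ge r^d$, there is a graph of horizon two, with $m$ first actions and totals of norm at most $R$, on whose perturbation every sound algorithm that almost surely returns $M^*$ makes $\Omega(\Gamma_d(\lambda,r))$ calls in expectation.

*Proof.* We take $r_0$, and hence $m$, large enough for each estimate below.

*Construction.* Put $\theta=(\rho\lambda)^{-1/2}$. Then

$$\rho\theta^2=1/\lambda,\qquad \rho\theta=\sqrt{r-1},\qquad \theta\lambda=1/\sqrt{r-1}.$$

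Choose $p_1,\dots,p_J\in\mathbb S$ with pairwise angles at least $4\theta$, where $J\asymp\theta^{-k}\asymp\Phi$. The zone $Z_j$ consists of the unit vectors within angle $\theta$ of $p_j$. Put $Z_0=\mathbb S$.

Split the actions into groups $0,\dots,J$, each of size $n$ or $n+1$. Since $J\lesssim\lambda^km^{1/2}$, we have $n\ge m^{1/3}$. Actions of group $j$ have feature zero and lead to state $j$. The features of the edges leaving that state form a finite subset of $\rho Z_j$, dense enough that its support function $h_j$ satisfies

$$h_{\rho Z_j}-\theta\le h_j\le h_{\rho Z_j}\quad\text{on }\mathbb S.$$

Define $\ell$ by $T(\ell)=1/n$, and put $\kappa=\varphi_1(\ell)/T(\ell)$. Standard tail estimates give $\ell\asymp\kappa\asymp\lambda$, and $\varphi_1\asymp\lambda/n$ on $[\ell-1/\lambda,\ell+1/\lambda]$. Log-concavity of $T$ gives

$$T(\ell+x)\le e^{-\kappa x}/n\qquad(x\in\mathbb R).\tag{4}$$

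*Suppressing competitors.* Fix $j\ge1$, and decompose $g_b=\xi_bp_j+g_b^\perp$ orthogonally. Call an action $b$ *low* if $V_b<\rho+\ell-1/\lambda$ throughout $Z_j$. For $w\in Z_j$ we have $g_b^\top w\le(\xi_b)_++\theta\|g_b^\perp\|$.

For $i\notin\{0,j\}$, let $\alpha_i$ be the angle between $p_i$ and $p_j$. We will repeatedly use $1-\cos x\ge2x^2/\pi^2$ on $[0,\pi]$. On $Z_j$ it gives

$$h_i\le\rho\cos(\alpha_i/2)\le\rho-y_i,\qquad y_i=\frac{(\alpha_i/\theta)^2}{2\pi^2\lambda}.$$

Put $y_0=y_j=0$. Since $\Pr((\xi_b)_+\ge x)\le2T(x)$ for all real $x$, inequality (4) shows that an action $b$ of group $i$ fails to be low with probability at most

$$\frac2n\,e^{\kappa/\lambda-\kappa y_i}\,\mathbb E\,e^{\kappa\theta\|g_b^\perp\|}\lesssim\frac{e^{-\kappa y_i}}n.$$

For $x\ge1$, only $O(x^k)$ centers lie within angle $x\theta$ of $p_j$. So these probabilities sum to $O(1)$, and each is at most $1/2$. By independence, any prescribed set of actions is entirely low with probability $\Omega(1)$.

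*A persistent near-tie.* Let $t$ be a power of two with $20\theta\le t\le1/(200\lambda)$. Take $a$ in group $j$ and $a'$ in group $0$. Let $\mathcal E(a,a',t)$ be the event that all other actions are low and

$$\xi_{a'}\in[\ell,\ell+1/\lambda],\qquad \xi_{a'}-\xi_a\in[t,2t),\qquad \|g_a^\perp\|,\|g_{a'}^\perp\|\le1.$$

This event has probability $\Omega(t\lambda/n^2)$. On it, both $V_a$ and $V_{a'}$ are at least

$$\rho+\ell-2t-2\theta-(\ell+1)\theta^2/2\ \ge\ \rho+\ell-1/\lambda$$

throughout $Z_j$. Thus $a$ and $a'$ are exactly the actions that are not low. For fixed $j$, the events $\mathcal E(a,a',t)$ are therefore pairwise disjoint. Moreover,

$$F(w)\le\rho+g_a^\top w+3t\qquad(w\in Z_j).\tag{5}$$

We claim that $a\notin M^*$ on this event. For $u\in\mathbb S$ at angle $\alpha$ from $p_j$,

$$V_{a'}(u)-V_a(u)\ge\rho\bigl(1-\cos((\alpha-\theta)_+)\bigr)-\theta+(\xi_{a'}-\xi_a)\cos\alpha-2\sin\alpha.$$

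If $\alpha\le2\theta$, the right side is at least $t/2-5\theta>0$. If $\alpha>2\theta$, it is at least $\rho\alpha^2/(2\pi^2)-4\alpha$. This is positive because $\rho\alpha>2\sqrt{r-1}$. The claim follows.

*Counting calls.* Suppose that $\mathcal E(a,a',t)$ holds and the algorithm returns $M^*$. Let $w\in\mathbb S$ be within angle $\theta/2$ of $p_j$. By (5), the point $x=g_a+(\rho+4t)w$ lies outside $P$. Lemma 2 supplies a queried direction $u\in\mathbb S$ with

$$(\rho+4t)\,u^\top w\ge h_j(u).$$

Let $\alpha$ now be the angle between $u$ and $w$, and put $\beta=\min\{\alpha,\theta/2\}$. Moving from $w$ toward $u$ through angle $\beta$ stays inside $Z_j$. So $h_j(u)\ge\rho\cos(\alpha-\beta)-\theta$, and therefore

$$5t\ge\rho\bigl(\cos(\alpha-\beta)-\cos\alpha\bigr)\ge\rho(1-\cos\beta)\ge2\rho\beta^2/\pi^2.$$

Hence $\beta\le5\theta\sqrt{t\lambda}<\theta/2$, which forces $\alpha=\beta$. Every such $w$ thus has a queried direction in $Z_j$ within angle $5\theta\sqrt{t\lambda}$ of it. Comparing areas shows that $Z_j$ receives $\Omega((t\lambda)^{-k/2})$ calls.

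The zones $Z_1,\dots,Z_J$ are disjoint, and each has at least $n^2$ pairs $(a,a')$. The expected number of calls is therefore

$$\gtrsim J\sum_t(t\lambda)^{1-k/2}.$$

Here $t\lambda$ runs through a geometric progression of ratio two between $20/\sqrt{r-1}$ and $1/200$. The sum has order $1$ for $k=1$, order $\log r$ for $k=2$, and order $r^{(k-2)/4}$ for $k\ge3$. $\square$

The proof bounds the size of any set of calls that certifies $M^*$. It therefore also applies to a sound verifier that is handed $M^*$ as a candidate. Revealing the noise does not help, and neither does returning an optimal total for every action with each call, under a fixed tie-breaking rule. These data are unchanged in Lemma 2. The added outcomes have unperturbed norm at most $2R$, so a promise of that radius does not help either.

## 4 Adaptive Exact Synthesis

### 4.1 Local Norms on Weight Space

For a compact convex set $X$ and $s>0$, define the *cap*

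$$C_X(u,s)=\{x\in X:u^\top x\ge h_X(u)-s\},$$

and write $C=C_P$. If $z$ maximizes $u^\top x$ over $P$, convexity gives

$$C(u,\alpha s)-z\subseteq\alpha\,(C(u,s)-z)\qquad(\alpha\ge1).\tag{6}$$

Define the norm

$$\|y\|_{u,s}=\|y\|+\frac1s\max_{x,x'\in C(u,s)}y^\top(x-x'),$$

and let $U(u,s)$ be its unit ball. This norm measures how much a change $y$ of the weight affects plans that are nearly optimal at $u$. By (6),

$$\|y\|_{u,s}\le\|y\|_{u,s/2}\le2\|y\|_{u,s}.\tag{7}$$

**Lemma 3 (Stability).** Suppose $\|u'-u\|_{u,s}\le1/4$. Then $C(u,t)\subseteq C(u',2t)$ and $C(u',t)\subseteq C(u,2t)$ for all $t\ge s$. The norms $\|\cdot\|_{u,s}$ and $\|\cdot\|_{u',s}$ agree within a factor of two. If $z\in P$ is optimal at $u$, then $F(u')\le u'^\top z+s/4$.

*Proof.* Put $y=u'-u$, $\delta(x)=F(u)-u^\top x$ and $\delta'(x)=F(u')-u'^\top x$. For $x\in P$, (6) gives $|y^\top(x-z)|\le\max\{s,\delta(x)\}/4$. Consequently,

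$$0\le\delta'(z)=\max_{x\in P}\bigl(y^\top(x-z)-\delta(x)\bigr)\le s/4.$$

Since $\delta'(x)=\delta'(z)+\delta(x)-y^\top(x-z)$, we obtain

$$\delta-\tfrac14\max\{s,\delta\}\ \le\ \delta'\ \le\ \delta+\tfrac14\max\{s,\delta\}+\tfrac s4.$$

Both inclusions follow. Combining them with (6) compares the norms. $\square$

A *frame* at $(u,s)$ is an origin-symmetric polytope $Y$ with $O(1)$ vertices such that

$$\tfrac1{128}U(u,s)\subseteq Y\subseteq\tfrac14U(u,s).$$

**Lemma 4 (Computing frames).** Given a centered parallelepiped that agrees with $U=U(u,s)$ within a constant factor, a frame can be computed with $O(1)$ calls. Every frame yields such a parallelepiped.

*Proof.* Say that $y$ *passes* if $\|y\|\le1$ and

$$F(u+y)+F(u-y)-2F(u)\le s.$$

Every $y\in U/4$ passes, by the last assertion of Lemma 3. Conversely, the left side is at least $y^\top(x-x')-2s$ for all $x,x'\in C(u,s)$. So every passing vector lies in $4U$.

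Use the parallelepiped to form a grid of $O(1)$ points that approximates each point of $U$ within $1/16$ in the norm $\|\cdot\|_{u,s}$. Let $Y_0$ be the symmetric convex hull of the passing grid points. Then $\frac3{16}U\subseteq Y_0+\frac1{16}U$. Comparing support functions gives $U/8\subseteq Y_0\subseteq4U$, so $Y_0/16$ is a frame.

For the last claim, choose $d$ vertices $y_1,\dots,y_d$ of a frame $Y$ with largest absolute determinant. The parallelepiped $\Pi=\sum_i[-1,1]y_i$ satisfies $\Pi/d\subseteq Y\subseteq\Pi$. $\square$

### 4.2 An Integral Inequality for Caps

The following inequality will be applied both in feature space and in noise space.

**Lemma 5 (Pairs of points in a cap).** Let $X$ be compact and convex, and let $f$ be either $1$ or $\varphi$. Suppose the convex sets $E_w\subseteq C_X(w,s)$, for $w\in\mathbb S$, depend measurably on $w$ and all lie in a Borel set $D$. Then

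$$\int_{\mathbb S}\int_{E_w}\int_{E_w}\min\{f(x),f(x')\}\,dx\,dx'\,dw\ \lesssim\ s^d\int_Df.$$

*Proof.* Substitute $x=p+y$ and $x'=p-y$. Then $p\in E_w$, the integrand is at most $f(p)$, and $y$ lies in the symmetric set $X_p=(X-p)\cap(p-X)$. Points $p$ with $\operatorname{vol}(X_p)=0$ contribute nothing.

If $p\in E_w$, then $w^\top y\le s$ for all $y\in X_p$, so $w/s\in X_p^\circ$. For fixed $p$, the spherical measure of these $w$ is therefore at most

$$d\,s^d\operatorname{vol}(X_p^\circ)\lesssim s^d/\operatorname{vol}(X_p).$$

Integrating over $y$, then $w$, then $p\in D$ proves the claim. $\square$

For $t>0$ and $w\in\mathbb S$, put

$$\nu_t(X,w)=\operatorname{vol}\{x\in X+tB:w^\top x\ge h_X(w)-t\},$$

with $\nu_t(\varnothing,w)=0$. The set in braces is $C_{X+tB}(w,2t)$. Suppose $X\subseteq GB$. All these caps lie within distance $2t$ of the boundary of $X+tB$, in an inner shell of volume $O(t(G+t)^k)$. Lemma 5 with $f=1$ gives

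$$\int_{\mathbb S}\nu_t(X,w)^2\,dw\lesssim t^{d+1}(G+t)^k.\tag{8}$$

### 4.3 Optimal Synthesis by Refinement

**Theorem 2 (Smoothed exact synthesis).** For each fixed $d\ge2$ there is a sound deterministic algorithm that, on the perturbation of any graph, almost surely returns $M^*$ and makes $O(\Gamma_d(\lambda,r))$ planning calls in expectation. It needs no knowledge of $R$ or $\sigma$.

*Proof.* The algorithm starts with $M=\varnothing$ and computes

$$s_0=\sum_{i=1}^d\bigl(F(e_i)+F(-e_i)\bigr),$$

where the $e_i$ are the coordinate vectors. Then $\operatorname{diam}P\le s_0\le2dG$. If $s_0=0$, it returns any single action. Otherwise it runs through the levels $s=s_0,s_0/2,\dots$

Each level has a finite set of *candidates* on $\partial W$. At the first level every local norm is within a factor two of the Euclidean norm, and the candidates form a fixed Euclidean $2^{-10}$-net of $\partial W$. A level consists of three phases.

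*Phase 1: Thinning.* Compute a frame $Y_u$ at $(u,s)$ for each candidate $u$. Scan the candidates in order. Keep $u'$ unless $u'\in u+Y_u/2$ for some $u$ already kept.

*Phase 2: Updating the menu.* For each kept $u$, add to $M$ an action that is optimal at $u$. After all these additions, call a kept point $u$ *open* if some $a\notin M$ has $V_a(u)\ge F(u)-2s$. Such an action is a *witness* for $u$. If no point is open, return $M$.

*Phase 3: Refinement.* For each open $u$, choose $O(1)$ points of $(u+Y_u)\cap\partial W$ so that every point of this set lies in $u'+2^{-11}Y_u$ for some chosen $u'$. A constant subdivision of the parallelepiped from Lemma 4 provides them. These points are the next candidates. By Lemma 3 and (7), the norms at $(u',s/2)$ and $(u,s)$ agree within a factor four. Lemma 4 thus computes each new frame with $O(1)$ calls.

*Correctness.* Call $w\in\partial W$ *unsettled* if some action outside $M$ is optimal at $w$. We maintain the following invariant: at the start of level $s$, each unsettled $w$ has a candidate $u'$ with $\|w-u'\|_{u',s}\le2^{-9}$. It holds initially.

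If this $u'$ is kept, then $w\in u'+Y_{u'}$. If it is dropped because of $u$, Lemma 3 gives $\|w-u'\|_{u,s}\le2^{-8}$. Then $w-u'\in Y_u/2$, and $w\in u+Y_u$. So every unsettled weight lies in the cell $u+Y_u$ of some kept point $u$.

The action added at $u$ has a point in $C(u,s)\subseteq C(w,2s)$. After Phase 2 we therefore have $V_M\ge F-2s$ on $\partial W$, which implies

$$P\subseteq P_M+2sB.\tag{9}$$

If $w$ is still unsettled, some action outside $M$ has a point in $C(w,s)\subseteq C(u,2s)$. Then $u$ is open, and Phase 3 restores the invariant. If no point is open, no weight is unsettled and $M$ is exact. This proves soundness.

By (9), a witness $a$ has $\mu_a\le2s$. Since $\|u\|\ge1$, it also has $\mu_a\ge-2s$. Almost surely no margin is zero, so the algorithm stops. By Lemma 1 it has added only members of $M^*$, and hence it returns $M^*$.

*Counting open points.* Associate with level $s$ the unique power of two $t\in[8s,16s)$. Let $X_t$ be the number of open points at that level, with $X_t=0$ if there is no such level. The number of calls is $O(1+\sum_tX_t)$. For $w\in\mathbb S$, define

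$$\nu_a(w)=\nu_t(P_{-a},w),\qquad I_a(w)=\mathbf 1\bigl[\mu_a\le t\text{ and }V_a(w)\ge V_{-a}(w)-t\bigr].$$

We claim that

$$X_t\lesssim t^{-d}\int_{\mathbb S}\nu_t(P,w)\,dw\qquad\text{and}\qquad X_t\lesssim t^{-d}\sum_a\int_{\mathbb S}I_a(w)\nu_a(w)\,dw.\tag{10}$$

The sets $N_u=u+2^{-11}U(u,s)$ of the kept points are pairwise disjoint. Indeed, suppose $N_u$ meets $N_{u'}$, with $u$ kept first. Applying Lemma 3 twice gives $\|u'-u\|_{u,s}\le5\cdot2^{-11}<2^{-8}$, so $u'$ would have been dropped. All these sets lie in the annulus $1/2\le\|p\|\le2\sqrt d$.

Let $u$ be open with witness $a$, and put $D=C(u,s)+sB$. The polar of $U(u,s)$ is $B+(C(u,s)-C(u,s))/s$, which lies in $(D-D)/s$. The volume facts in Section 2.1 give

$$\operatorname{vol}(N_u)\operatorname{vol}(D)\gtrsim s^d.\tag{11}$$

Take $p\in N_u$ and put $w=p/\|p\|$. Lemma 3 gives $C(u,2s)\subseteq C(w,8s)$, so $I_a(w)=1$. It also gives $C(u,s)\subseteq C(w,4s)$, so every $x\in D$ has $w^\top x\ge F(w)-5s$. By (9), $D\subseteq P_{-a}+3sB$. Hence both $\nu_t(P,w)$ and $\nu_a(w)$ are at least $\operatorname{vol}(D)$.

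By (11), each integrand in (10), evaluated at $p/\|p\|$, has integral $\Omega(t^d)$ over $N_u$. Summing over the open points and passing to polar coordinates proves (10).

*Coarse levels.* Every level has $t\le32dG$. The first bound in (10), Cauchy–Schwarz and (8) give $X_t\lesssim(G/t)^{k/2}$. Therefore

$$\mathbb E\sum_{t>1/(3\lambda)}X_t\lesssim\mathbb E\,(G\lambda)^{k/2}\lesssim\Phi.\tag{12}$$

*Fine levels.* Fix $t\le1/(3\lambda)$. For an action $a$, condition on the other noise vectors and use $\tau$ and $\mu$ from (2). The quantity $\nu_a(w)$ is now fixed. We have $I_a(w)=1$ exactly when $g_a$ lies in the convex set

$$E_{a,w}=\{g:\mu(g)\le t,\ g^\top w\ge\tau(w)-t\}.$$

Put

$$\gamma_a(w)=\int_{E_{a,w}}\varphi,\qquad q_a(w)=T(\tau(w))+\frac1m,\qquad \langle f\rangle=\sum_a\mathbb E\int_{\mathbb S}f_a(w)\,dw.$$

By (10),

$$\mathbb E X_t\lesssim t^{-d}\langle\gamma\nu\rangle.\tag{13}$$

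We bound the right side using four estimates.

First, $T(\tau(w))$ is the conditional probability that $a$ is the unique optimal action at $w$. These events are disjoint for different $a$, so

$$\langle q\rangle\lesssim1.\tag{14}$$

Second, $\varphi_1(x)\lesssim\lambda q_a(w)$ for every $x\ge\tau(w)-t$. If $|x|>2\lambda$, this holds because $\varphi_1(x)\le1/m$. Otherwise $\varphi_1\gtrsim\varphi_1(x)$ on $[x+t,x+t+1/\lambda]$, an interval that lies to the right of $\tau(w)$. Now $E_{a,w}$ lies in the slab $|g^\top w-\tau(w)|\le t$, and $\varphi(g)\le\varphi_1(g^\top w)$. It follows that

$$\gamma_a(w)\lesssim t\lambda\,q_a(w),\qquad \varphi\lesssim\lambda\,q_a(w)\ \text{ on }E_{a,w}.\tag{15}$$

Third, we show that

$$\langle q\nu^2\rangle\lesssim t^{d+1}(\lambda r)^k=t^{d+1}\lambda^{-k}\Phi^2.\tag{16}$$

The term $1/m$ in $q_a$ is handled directly by (8). Since $\nu_a$ does not depend on $g_a$, the remaining contribution equals

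$$\mathbb E\int_{\mathbb S}\sum_a\mathbf 1[V_a(w)>V_{-a}(w)]\,\nu_a(w)^2\,dw.$$

Fix all the noise, a direction $w$, and the unique optimal action $a$ at $w$, if there is one. The cap defining $\nu_a(w)$ contains a simplex of volume $\Omega(\nu_a(w))$. By Carathéodory's theorem, this simplex lies in $P_{A_0}+tB$ for some set $A_0\subseteq A\setminus\{a\}$ of at most $(d+1)^2$ actions.

Let $A'$ be a uniformly random subset of $A$. With probability at least $2^{-(d+1)^2-1}$, it contains $A_0$ and omits $a$. In that case $V_{A'}(w)\le V_{-a}(w)$, so the simplex lies in the cap defining $\nu_t(P_{A'},w)$. The integrand is therefore $O(\mathbb E_{A'}\,\nu_t(P_{A'},w)^2)$. Applying (8) to each $P_{A'}$ proves (16).

Fourth, we apply Lemma 5 in noise space. The set $\{g:\mu(g)\le t\}$ is compact and convex, and its support function is at most $\tau+t$ on $\mathbb S$. Thus $E_{a,w}$ lies in its cap of depth $2t$ in direction $w$. Moreover, $|\mu|\le t$ on $E_{a,w}$. By (15),

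$$\frac{\gamma_a(w)^2}{q_a(w)}\lesssim\lambda\int_{E_{a,w}}\int_{E_{a,w}}\min\{\varphi(g),\varphi(g')\}\,dg\,dg'.$$

Lemma 5 and (1) now give

$$\langle\gamma^2/q\rangle\lesssim\lambda t^d\sum_a\Pr(|\mu_a|\le t)\lesssim\lambda^2t^{d+1}(1+\mathbb E|M^*|).\tag{17}$$

*Complexity analysis.* We use Cauchy–Schwarz in two ways:

$$\langle\gamma\nu\rangle\lesssim t\lambda\,\langle q\rangle^{1/2}\langle q\nu^2\rangle^{1/2},\qquad \langle\gamma\nu\rangle\le\langle\gamma^2/q\rangle^{1/2}\langle q\nu^2\rangle^{1/2}.$$

Write $x=t\lambda$. Substituting (14)–(17) into (13) yields

$$\mathbb E X_t\lesssim\Phi\,\min\Bigl\{x^{1-k/2},\ x\bigl((1+\mathbb E|M^*|)/\lambda^k\bigr)^{1/2}\Bigr\}.\tag{18}$$

By Lemma 1, the second term is $O(xr^{k/4})$. We use it for $x\le r^{-1/2}$, where it sums to $O(r^{(k-2)/4})$. For $r^{-1/2}<x\le1/3$ we use the first term. It sums to $O(1)$ if $k=1$, to $O(\log 2r)$ if $k=2$, and to $O(r^{(k-2)/4})$ if $k\ge3$. Together with (12), the expected number of calls is $O(\Gamma_d(\lambda,r))$. $\square$

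On a graph of size $N$, a run with $Q$ calls takes $O(QN+Q^2)$ arithmetic operations. By Markov's inequality, for every $\eta\in(0,1)$ the running time is polynomial in $N$, $R/\sigma$ and $1/\eta$ with probability at least $1-\eta$.

## 5 Structural Extensions and Boundaries

### 5.1 Few First Actions

The exponent $(3d-5)/4$ arises only when the number of actions grows.

**Corollary 1 (Few actions).** The algorithm of Theorem 2 makes $O(\Phi\sqrt m)$ calls in expectation. For bounded $m$, this is $O((1+R/\sigma)^{(d-1)/2})$.

*Proof.* Use $|M^*|\le m$ in the second term of (18), sum over $t$, and add (12). $\square$

### 5.2 Stochastic Transitions and Menus at Every State

The proof of Theorem 2 uses only that the $K_a$ are compact convex subsets of $RB$, independent of the noise. It therefore applies to finite-horizon Markov decision processes, with $K_a$ the set of expected feature totals of policies that start with $a$. It also applies state by state.

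**Corollary 2 (Simultaneous menus).** Let a layered graph have horizon $H$, edge set $E$, and edge features of norm at most one. Perturb every edge by independent $N(0,\sigma^2I)$ noise. Put $\bar\lambda=\sqrt{\log 2|E|}$ and $\bar r=H(1+1/(\sigma\bar\lambda))$. A minimum family of menus that preserves optimal values from every state can be found almost surely, with $O(\Gamma_d(\bar\lambda,\bar r))$ expected calls per state, each returning the action values at that state.

*Proof.* By Proposition 4 of Yang (2026), it suffices to find a minimum exact menu at each state separately. Fix a state with at least two actions, and condition on the noise in later layers. Theorem 2 applies with $R=H(1+\sigma\max_e\|g_e\|)$, where the maximum runs over those layers. For fixed $R/\sigma$ its bound increases with $\lambda$, so we may replace $\lambda$ by $\bar\lambda$. Finally, every fixed moment of $\max_e\|g_e\|/\bar\lambda$ is $O(1)$, and averaging gives the claim. $\square$

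## 6 Conclusion

In fixed dimension, Gaussian noise on the first actions makes the expected number of planning calls for exact menu synthesis independent of the size of the feature polytope. For small noise and many actions we have determined that number up to a constant factor. It is of the order of the bound on menu size for two objectives, and exceeds that bound by a logarithm for three and by $r^{(d-3)/4}$ for four or more. The lower bound concerns zero-error algorithms that access the model through scalar planning, and does not constrain algorithms that read the graph. An open direction is the optimal cost for $m<r^d$, where we prove only upper bounds.
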